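\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{myalgorithm}{Algorithm}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Targ}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Lag}{\mathcal{L}}

\title{Certifying peptide-spectrum matches from a Poisson noise model: the best possible guarantee and the price of database size}
\author{Claude}
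\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nanobody databases contain many nearly identical peptides, and decoy peptides do not detect the matching errors this causes. Bayesian remedies need a prior on peptides and a correct model of how they fragment. We determine what can be guaranteed with neither. We assume that each spectrum comes from one of $K$ candidates, that its signal peaks lie in that candidate's fragment windows, and that its noise is an independent Poisson process with known intensity and bounded mean in each candidate's windows. Sequence similarity, abundances and fragmentation are otherwise arbitrary. By adding decoy peaks to a spectrum, we construct an unbiased estimator of the worst-case accuracy of any fixed search engine, and from it a finite-sample lower confidence bound on the number of correct matches. For $q$ spectra with independent signals from any given law, we then identify the largest number of correct matches that a uniformly valid procedure can certify. A procedure tuned to that law comes within $q^{1/2}\exp\{O(\log K/\log\log K)\}$ of this limit. A matching lower bound shows that the worst-case shortfall is $q^{1/2+o(1)}$ if and only if $\log K=o(\log q\log\log q)$. The dependence on $K$ disappears, at a slower rate in $q$, if the limit is evaluated at a slightly higher noise intensity.
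\end{abstract}
\noindent{\bf Keywords:} False discovery proportion; Mass spectrometry; Minimax rate; Nanobody; Peptide-spectrum match; Poisson deconvolution

\section{Introduction}
\label{section:Introduction}
Nanobodies are antibody fragments that can be discovered in bulk by tandem mass spectrometry \cite{Xiang}. The repertoire of an immunized animal is sequenced to build a target database $\Targ$ of peptides, and a search engine assigns each observed spectrum to an entry of $\Targ$. Related nanobodies differ in only a few amino acids, so many entries predict almost the same fragments. A few noise peaks can then decide which one is reported.

A peptide-spectrum match (PSM) can be wrong because another entry outscores the generator, or because the generator is missing from $\Targ$ \cite{KeichNoble}. McKennan, Sang and Shi \cite{MSS} call these score-ordering and database incompleteness errors. The usual way to count errors is to search reversed decoy peptides as well \cite{EliasGygi}. This has finite-sample guarantees when incorrect matches and decoy matches are exchangeable \cite{He,BarberCandes}. However, a close relative of the generator explains most of the signal peaks, and a reversed peptide does not. McKennan et al.\ prove that target-decoy estimates are bounded by a constant multiple of the incompleteness error rate, and they observe inflated error rates in nanobody data.

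One remedy is to compute posterior probabilities from a generative model \cite{LiEngStephens,MSS}. Their calibration depends on the prior, on the model for signal peaks, and on the model for noise. Another is class-conditional or robust conformal selection, which allows unknown class frequencies \cite{Gazin,Choi}. It calibrates on labeled examples from the competing classes, and most entries of a nanobody database have never been observed in a spectrum. This leaves a basic question. How many matches can be certified in a large database of similar peptides when neither a prior nor a signal model is trusted?

We answer this question under a Poisson version of the noise model in \cite{MSS}. We take the noise intensity to be known, with bounded mass in the fragment windows of each of $K$ possible generators. All we assume about signal peaks is that they lie in their generator's windows. Our decoys are extra noise peaks, which make relatives of the generator win in the same way that real noise does. Our contributions are the following.
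\begin{enumerate}[label=(\alph*)]
\item We give an unbiased estimator of the worst-case accuracy of any fixed search engine. Its variance is $K^{o(1)}$, whatever the similarity between peptides and the total number of peaks.\label{item:a}
\item For any given signal law, we find the limit on what a uniformly valid procedure can certify from $q$ independent spectra. In the worst case, the price of approaching it is $q^{1/2}\exp[\Theta\{\min(\log K/\log\log K,\log q)\}]$.\label{item:b}
\item For $\gamma\in(0,1]$, we show that the limit at $1+\gamma$ times the true noise intensity can be approached within $q^{1-\gamma/2+o(1)}$ for every $K$. For $\gamma=0$, no $o(q)$ bound holds uniformly in $K$.\label{item:c}
\end{enumerate}

Several ingredients have precedents. The Ascore compares rival peptides on the fragments that separate them \cite{Beausoleil}, and NovoBoard builds decoy spectra from noise peaks \cite{Tran}. Adding noise in order to undo its effect is the idea of simulation-extrapolation \cite{CookStefanski}. Luo, Fithian and Lei \cite{Luo} estimate the false discovery rate of an arbitrary variable selection rule, with nonnegative bias. The signed weights in \ref{item:a} are those of lossy population recovery \cite{Dvir}. The exponent $\gamma/2$ in \ref{item:c} comes from the solution of that problem by Polyanskiy, Suresh and Wu \cite{PSW}, and our lower bounds use the two-point method in the manner of \cite{PSW,PW}. Population recovery estimates the frequency of each fixed string. Accuracy is instead a sum over $K$ overlapping candidates, among which the noise itself helps to choose. The sharp control of this sum is the new element here.

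Section~\ref{section:Data} describes the data, and Section~\ref{section:Framework} gives the framework and the main theorem. Section~\ref{section:Decoy} constructs the estimator, Section~\ref{section:Large} treats databases of unrestricted size, and Section~\ref{section:Discussion} discusses limitations. Proofs are collected in the Supplement.

\section{Observed data and candidate peptides}
\label{section:Data}
A peak is a point of a finite set $\X$, such as a grid of mass-to-charge ratios and intensities. A spectrum is a finite multiset of peaks, and $+$ denotes the union of multisets. Let $\U$ be a finite set of possible generators and let $\Targ\subseteq\U$ be the nonempty set that may be reported. Each $P\in\U$ has a window set $W_P\subseteq\X$, which consists of the peaks within the mass tolerance of its fragments. Write $[q]=\{1,\ldots,q\}$.

\begin{assumption}
\label{assumption:model}
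Spectrum $g\in[q]$ is $S_g=\Sigma_g+N_g$, where the following hold.
\begin{enumerate}[label=(\alph*)]
\item Every peak of the signal $\Sigma_g$ lies in $W_{P_g}$, where $P_g\in\U$ is the generator.
\item $N_1,\ldots,N_q$ are independent Poisson processes with known intensity measure $\lambda$, and are independent of $\{(P_g,\Sigma_g)\}_{g\in[q]}$.
\item $|\U|\leq K$ for some $K\geq16$, and $\lambda(W_P)\leq\Lambda$ for all $P\in\U$.
\end{enumerate}
\end{assumption}

We call $(\X,\U,\Targ,\{W_P\},\lambda)$ a \emph{search problem}, and set
\[
\ell(K)=\log K/\log\log K .
\]

\begin{remark}
The windows may overlap in any way, and the total noise $\lambda(\X)$ is unrestricted. Database incompleteness corresponds to $P_g\in\U\setminus\Targ$. For example, $\U$ may contain all variants of the entries of $\Targ$, together with a candidate with empty windows that represents pure noise. The model in \cite{MSS} conditions on the number of peaks and lets noise intensities covary with signal intensities. Part (b) is a simplification of that model.
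\end{remark}

\section{Our statistical framework}
\label{section:Framework}
\subsection{Guaranteed accuracy and valid procedures}
A \emph{search engine} $\delta$ matches a spectrum $S$ to $P\in\Targ$ with probability $\delta(P\mid S)$, and abstains with the remaining probability. We put $\delta(P\mid S)=0$ for $P\notin\Targ$. The engine is fixed before the spectra are seen and is otherwise arbitrary. It may, for instance, threshold a posterior probability computed from the Bayes factors of \cite{MSS}.

Let $\C(\sigma)$ be the set of $P\in\U$ whose windows contain every peak of $\sigma$. We call $\sigma$ \emph{feasible} if $\C(\sigma)\neq\emptyset$. For feasible $\sigma$ and Poisson noise $N$, define
\begin{equation}
\label{equation:a}
h_P(\sigma)=\E\,\delta(P\mid\sigma+N),\qquad a_\delta(\sigma)=\min_{P\in\C(\sigma)}h_P(\sigma).
\end{equation}
The \emph{guaranteed accuracy} $a_\delta(\sigma)$ is the probability of a correct match for the least favorable generator of $\sigma$. Since $\sum_Ph_P(\sigma)\leq1$, we have $a_\delta(\sigma)\leq1/|\C(\sigma)|$.

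\begin{definition}
A \emph{procedure} is any randomized function of $(S_1,\ldots,S_q)$ that returns matches for some number $R$ of the spectra, together with a number $L$. Let $T$ be the number of correct matches. The procedure is \emph{$\epsilon$-valid} if $\Pr(T\geq L)\geq1-\epsilon$ for all fixed generators and signals allowed by Assumption~\ref{assumption:model}.
\end{definition}

By conditioning, validity extends to random generators and signals with any dependence between spectra. To measure power, let $\Pr_\nu$ refer to independent signals with a common law $\nu$ on feasible signals. The distribution of $(R,L)$ then depends only on $\nu$. For $r\in(0,1]$, define
\begin{equation}
\label{equation:Psi}
\Psi_\nu(r)=\max\{\E_\nu\,a_\delta(\Sigma):\ \delta\text{ returns a match with probability $r$ under }\nu\}.
\end{equation}
The maximum is attained by Lemma~\ref{lemma:saddle}.

\begin{remark}
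\label{remark:two}
Suppose that, given any signal with $|\C(\Sigma)|\geq2$, no generator has conditional probability above $1/2$. On such a signal, the true error probability is at least half the probability of returning a match. On other signals, the true and worst-case error probabilities agree. In this case, taking the worst case at most doubles an engine's error rate. Peptides with identical windows, such as leucine and isoleucine isomers, cannot be separated under our assumptions and are best merged into one candidate.
\end{remark}

\subsection{The limit on certification and the price of database size}
Our main theorem shows that $q\Psi_\nu(r)$ is the number of correct matches that can be certified in a list of length $qr$, and determines how closely it can be approached.

\begin{theorem}
\label{theorem:main}
Let $\Lambda>0$ and $\epsilon\in(0,1/4]$, and suppose Assumption~\ref{assumption:model} holds. There are constants $c_0,C_0>0$, depending only on $\Lambda$, such that the following are true.
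\begin{enumerate}[label=(\roman*)]
\item For every search problem, $\nu$ and $r$, every $\epsilon$-valid procedure satisfies
\[
{\Pr}_\nu\left[L\leq\max(R/r,\,q)\,\Psi_\nu(r)+\{2q\log(1/\epsilon)\}^{1/2}\right]\geq1-3\epsilon .
\]
\item For every search problem, $\nu$ and $r$, there is an $\epsilon$-valid procedure with $R\sim\mathrm{Bin}(q,r)$ under $\nu$ and
\[
{\Pr}_\nu\left\{L\geq q\Psi_\nu(r)-e^{C_0\ell(K)}(q/\epsilon)^{1/2}\right\}\geq1-\epsilon .
\]
\item If $\min\{\ell(K),\log q\}\geq C_0$, there are a search problem with $\Targ=\U$ and a law $\nu$ for which every $\epsilon$-valid procedure satisfies
\[
{\Pr}_\nu\left[L\leq q\Psi_\nu(1)-e^{c_0\min\{\ell(K),\,\log q\}}q^{1/2}\right]\geq2/3 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The procedure in (ii) uses $\nu$ to choose its engine, and stays valid when $\nu$ is wrong. Parts (i) and (iii) cover all procedures, including those tuned to $\nu$ and those that learn across spectra.
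\end{remark}

\begin{remark}
For fixed $\Lambda$ and $\epsilon$, parts (ii) and (iii) show that the worst-case shortfall is $q^{1/2+o(1)}$ exactly when $\ell(K)=o(\log q)$. This is equivalent to $\log K=o(\log q\log\log q)$, and holds whenever $K$ is polynomial in $q$. Since $L=0$ is valid, the shortfall never needs to exceed $q$, which gives the rate in \ref{item:b}. The database in (iii) is complete, so score-ordering errors alone force this price.
\end{remark}

The theorem also determines how long a list can be when its false discovery proportion, $\mathrm{FDP}=(R-T)/\max(R,1)$, must be small. Say that a procedure \emph{controls the FDP} if $\Pr(\mathrm{FDP}>\alpha)\leq\epsilon$ for all fixed generators and signals.

\begin{corollary}
\label{corollary:FDP}
Let $\alpha\in(0,1)$. In the setting of Theorem~\ref{theorem:main}, the following are true.
\begin{enumerate}[label=(\roman*)]
\item If $\Psi_\nu(r)\geq(1-\alpha)r+2e^{C_0\ell(K)}(q\epsilon)^{-1/2}$, some procedure controls the FDP and has $\Pr_\nu\{R\geq qr-(q/\epsilon)^{1/2}\}\geq1-2\epsilon$.
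\item If $\Psi_\nu(r)<(1-\alpha)r-\{2\log(1/\epsilon)/q\}^{1/2}$, every procedure that controls the FDP has $\Pr_\nu(R\geq qr)\leq3\epsilon$.
\end{enumerate}
\end{corollary}

\section{Estimating guaranteed accuracy}
\label{section:Decoy}
\subsection{Decoy peaks}
\label{subsection:peaks}
Consider one spectrum $S=\Sigma+N$. Draw an independent copy $N'$ of the noise, and list the peaks of $S+N'$ in random order with index set $\I$. We identify subsets of $\I$ with the multisets they index, so that $\Sigma\subseteq\I$. Let $D\subseteq\I$ index the decoy peaks $N'$, and set $z_i=-1$ on $D$ and $z_i=1$ elsewhere. Let $\G$ be the $\sigma$-field generated by the pooled list and the index set $\Sigma$. By the coloring theorem for Poisson processes \cite{Kingman}, the labels outside $\Sigma$ are independent fair signs given $\G$. In particular,
\begin{equation}
\label{equation:z}
\E(z_i\mid\G)=I(i\in\Sigma).
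\end{equation}
Let $E_P\subseteq\I$ be the pooled peaks in $W_P$, and let $\F=\{\sigma:\sigma\subseteq E_P\text{ for some }P\in\U\}$ be the feasible subsets of $\I$.

These labels already give a simple replacement for target-decoy competition. It is a direct application of the theorem of Barber and Cand\`es \cite{BarberCandes}.

\begin{proposition}
\label{proposition:competition}
Suppose Assumption~\ref{assumption:model}(a) and (b) hold. Let any algorithm that sees only the $q$ unlabeled pooled lists choose matches $\hat P_g$ and rank the spectra. Call a spectrum a win if $\sum_{i\in E_{\hat P_g}\setminus E_Q}z_i>0$ for every $Q\in\U\setminus\{\hat P_g\}$, and a loss otherwise. Report the wins in the longest initial segment of the ranking that satisfies $1+\#\mathrm{losses}\leq\alpha\,\#\mathrm{wins}$, if there is one. Then $\E(\mathrm{FDP})\leq\alpha$.
\end{proposition}

This procedure is conservative, because correct matches can lose and incorrect matches can lose far more often than they win. To attain $\Psi_\nu$, we remove this bias.

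\subsection{An unbiased estimator}
For $E\subseteq\I$ and $\sigma\in\F$, define
\begin{equation}
\label{equation:M}
M_\sigma(z)=\prod_{i\in E\setminus\sigma}(1-z_i)\sum_{\substack{U\subseteq\I\setminus(E\cup\sigma)\\ \sigma\cup U\in\F}}\ \prod_{i\in U}(-z_i).
\end{equation}
This polynomial uses inclusion-exclusion to check that there are no signal peaks outside $\sigma$.

\begin{myalgorithm}[Estimate of guaranteed accuracy]
\label{algorithm:main}
\textbf{Input}: A spectrum $S$, an engine $\delta$, and the search problem.\\
\textbf{Output}: An estimate $\hat a$ of $a_\delta(\Sigma)$.
\begin{enumerate}[label=(\roman*)]
\item Add decoy peaks to $S$ as in Section~\ref{subsection:peaks}.
\item Let the anchor $E$ be a largest set among $\{E_P\}_{P\in\U}$, with ties broken by a fixed order on $\U$.
\item For $\sigma\in\F$, let
\[
\pi_P(\sigma)=2^{-|\I\setminus\sigma|}\sum_{\tau:\,\sigma\subseteq\tau\subseteq\I}\delta(P\mid\tau),\qquad
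w(\sigma)=\frac{1}{|\C(\sigma)|}\sum_{P\in\C(\sigma)}\frac{a_\delta(\sigma)}{h_P(\sigma)}\,\pi_P(\sigma),
\]
where $w(\sigma)=0$ if $a_\delta(\sigma)=0$.
\item Return $\hat a=\sum_{\sigma\in\F}w(\sigma)M_\sigma(z)\prod_{i\in\sigma}z_i$.
\end{enumerate}
\end{myalgorithm}

\begin{theorem}
\label{theorem:estimator}
Suppose Assumption~\ref{assumption:model} holds. For every engine and every fixed feasible signal $\Sigma$, the following are true.
\begin{enumerate}[label=(\roman*)]
\item $|\hat a|\leq9^{|D\cap E|}$.
\item $\E(\hat a^2)\leq V=\inf_{s\geq1}\exp[\{\log K+\Lambda(81^s-1)\}/s]\leq e^{30(1+\Lambda)\ell(K)}$.
\item $\E(\hat a)=a_\delta(\Sigma)$.
\end{enumerate}
Moreover, the procedure that applies $\delta$ and Algorithm~\ref{algorithm:main} independently to each $S_g$ and returns $L=\sum_g\hat a_g-2(qV/\epsilon)^{1/2}$ is $\epsilon$-valid.
\end{theorem}

The matches are made from the original spectra, so the decoy peaks do not change them. Part (i) is the key step. Since the anchor is largest, a candidate that explains all but $b$ of its peaks can explain at most $b$ further peaks. Declaring those further peaks to be signal multiplies the engine's match probabilities by at most $2^b$. These probabilities sum to at most one, so the sum over candidates contributes no factor of $K$. Database size enters only through the number of decoy peaks in the anchor, which is at most a maximum of $K$ Poisson counts.

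\begin{remark}
\label{remark:unknown}
The proof allows each spectrum its own candidates, noise intensity and engine. It also allows $w(\sigma)$ to be replaced by $\min_{P\in\C(\sigma)}\pi_P(\sigma)$. The algorithm then needs one independent draw of the noise per spectrum, but no formula for $\lambda$. Parts (i) and (ii) and the validity of $L$ are unchanged, and $\E(\hat a)$ lies between $a_\delta(\Sigma)I\{|\C(\Sigma)|=1\}$ and $a_\delta(\Sigma)$.
\end{remark}

\section{Databases of unrestricted size}
\label{section:Large}
To guard against missing variants, one may want $\U$ to contain every peptide of a given mass. Then $K$ can be too large for Theorem~\ref{theorem:main}(ii) to be informative. The next theorem shows that a margin in the noise intensity removes the dependence on $K$, and that some margin is needed. Let $\Psi^{(\gamma)}_\nu$ be \eqref{equation:Psi} computed with intensity $(1+\gamma)\lambda$.

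\begin{theorem}
\label{theorem:large}
Let $\Lambda>0$ and $\epsilon\in(0,1/4]$, and suppose Assumption~\ref{assumption:model} holds with $K$ arbitrary.
\begin{enumerate}[label=(\roman*)]
\item Fix $\gamma\in(0,1]$. For every search problem, $\nu$ and $r$, there is an $\epsilon$-valid procedure with $R\sim\mathrm{Bin}(q,r)$ under $\nu$ and
\[
{\Pr}_\nu\left\{L\geq q\Psi^{(\gamma)}_\nu(r)-q^{1-\gamma/2+o(1)}\right\}\geq1-\epsilon .
\]
The $o(1)$ term tends to zero as $q\to\infty$ and depends only on $q$, $\gamma$, $\Lambda$ and $\epsilon$.
\item Let $c_1=(1-e^{-\Lambda})/(2\cosh\Lambda)$. For every $q$, there are a search problem with $\Targ\neq\U$ and a law $\nu$ for which every $\epsilon$-valid procedure satisfies
\[
{\Pr}_\nu\{L\leq q\Psi_\nu(1)-c_1q+4q^{1/2}\}\geq2/3 .
\]
\end{enumerate}
\end{theorem}

In (i), the decoy peaks have intensity $\gamma\lambda$ and the engine searches the pooled list. Its match then serves as the anchor. Correct matches contain few noise peaks regardless of $K$, so the estimator can be truncated at little cost.

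\section{Discussion}
\label{section:Discussion}
We have shown that a known Poisson noise model and the fragment windows suffice to control PSM errors in databases of arbitrarily similar peptides, provided the generators belong to a specified finite set. No prior or signal likelihood is needed for validity. The curve $\Psi_\nu$ describes what can be certified, and $\log K/\log\log K$ governs the worst-case difficulty of reaching it.

These results are theoretical, and we have not tested them on data. The constants are large, and Algorithm~\ref{algorithm:main} may be expensive to evaluate exactly. Proposition~\ref{proposition:competition} is the easiest part to implement. Our guarantees also give no credit for separating peptides by predicted intensity or retention time alone. Theorem~\ref{theorem:main}(i) shows that certifying more requires further assumptions, such as the signal model of \cite{MSS}.

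Three questions remain open. The first is the best constant in the exponent of Theorem~\ref{theorem:main}. The second is whether the exponent $\gamma/2$ in Theorem~\ref{theorem:large} can be improved for $\gamma<1$. The third is how to treat noise that depends on the generator, as its unmodeled fragments do.

\newpage
\begin{center}
{\Large Supplementary material}
\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs for Section~\ref{section:Decoy}}
\subsection{Proof of Proposition~\ref{proposition:competition}}
We use the following case of Theorem 3 in \cite{BarberCandes}. In a fixed ranking, let some positions be independent fair wins or losses, and let the other outcomes be fixed. Under the stopping rule of the proposition, the expected fraction of reported wins that occupy the random positions is at most $\alpha$.

Condition on all generators, pooled lists and signal index sets, and on the algorithm's randomness. The outcomes of different spectra are then independent. If $\hat P_g\neq P_g$, the sum for $Q=P_g$ contains no signal peak and is symmetric about zero. The probability $u_g$ of a win is therefore at most $1/2$. Represent the win indicator as a product of independent $\mathrm{Ber}(2u_g)$ and $\mathrm{Ber}(1/2)$ variables. Condition also on the first factors and on the outcomes of correct matches. Every false discovery now occupies a position with an independent fair outcome, and the cited theorem applies. \qed

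\subsection{Proof of Theorem~\ref{theorem:estimator}}
Write $\mathbf 1_\Sigma$ for the indicator vector of $\Sigma$.

\begin{lemma}
\label{lemma:identity}
For any $E\subseteq\I$ and $\sigma,\Sigma\in\F$, we have $I(\sigma\subseteq\Sigma)M_\sigma(\mathbf 1_\Sigma)=I(\sigma=\Sigma)$.
\end{lemma}
\begin{proof}
Suppose $\sigma\subseteq\Sigma$. The first product in \eqref{equation:M} is the indicator that $\Sigma\setminus\sigma$ is disjoint from $E$. When it equals one, the nonzero terms of the sum are those with $U\subseteq\Sigma\setminus\sigma$. All of these sets occur, because $\F$ is closed under taking subsets. Their sum is $\sum_{U\subseteq\Sigma\setminus\sigma}(-1)^{|U|}=I(\sigma=\Sigma)$.
\end{proof}

\noindent\textit{Part (i).} The only property of $w$ that we use is
\begin{equation}
\label{equation:wbound}
0\leq|\C(\sigma)|\,w(\sigma)\leq\sum_{P\in\C(\sigma)}\pi_P(\sigma).
\end{equation}
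Group the terms of $\hat a$ according to $A=E\setminus\sigma$. The first product in \eqref{equation:M} vanishes unless $A\subseteq D$, in which case it equals $2^{|A|}$. Fix $A\subseteq D\cap E$, and put $b=|A|$ and $\sigma_0=E\setminus A$. Since $E$ is largest,
\begin{equation}
\label{equation:anchor}
|E_P\setminus\sigma_0|\leq|E|-|\sigma_0|=b\qquad\text{for every }P\in\C(\sigma_0).
\end{equation}

Let $\sigma\in\F$ satisfy $\sigma\cap E=\sigma_0$, and put $k=|\sigma\setminus\sigma_0|$. Each $U$ in \eqref{equation:M} is a subset of $E_Q\setminus\sigma$ for some $Q\in\C(\sigma)$. By \eqref{equation:anchor}, there are at most $|\C(\sigma)|2^{b-k}$ such sets. The definition of $\pi_P$ gives $\pi_P(\sigma)\leq2^k\pi_P(\sigma_0)$. With \eqref{equation:wbound}, these bounds yield
\[
|w(\sigma)M_\sigma(z)|\leq2^b\,2^{b-k}\sum_{P\in\C(\sigma)}\pi_P(\sigma)\leq4^b\sum_{P\in\C(\sigma)}\pi_P(\sigma_0).
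\]
Now sum over these $\sigma$. By \eqref{equation:anchor}, a given $P$ belongs to $\C(\sigma)$ for at most $2^b$ of them. Since $\sum_P\pi_P(\sigma_0)\leq1$, the group contributes at most $8^b$. Therefore
\[
|\hat a|\leq\sum_{A\subseteq D\cap E}8^{|A|}=9^{|D\cap E|}.
\]

\noindent\textit{Part (ii).} Each $|D\cap E_P|$ is Poisson with mean at most $\Lambda$. For $s\geq1$, Jensen's inequality gives
\[
\{\E(\hat a^2)\}^s\leq\E\,81^{s|D\cap E|}\leq\sum_{P\in\U}\E\,81^{s|D\cap E_P|}\leq K\exp\{\Lambda(81^s-1)\}.
\]
If $\log K\geq81$, take $81^s=\log K$ to get $\log V\leq(1+\Lambda)\ell(K)\log81$. Otherwise take $s=1$ to get $\log V\leq81(1+\Lambda)$. Both bounds are at most $30(1+\Lambda)\ell(K)$, since $\ell(K)\geq e$.

\medskip\noindent\textit{Part (iii).} The objects $E$, $\F$ and $w$ depend only on the pooled list. Given $\G$, the estimator is a multilinear polynomial in independent labels. By \eqref{equation:z} and Lemma~\ref{lemma:identity},
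\[
\E(\hat a\mid\G)=\sum_{\sigma\in\F}w(\sigma)M_\sigma(\mathbf 1_\Sigma)I(\sigma\subseteq\Sigma)=w(\Sigma).
\]
Given $\G$, the original spectrum is indexed by a uniformly random set between $\Sigma$ and $\I$. Thus $\pi_P(\Sigma)=\E\{\delta(P\mid S)\mid\G\}$ and $\E\,\pi_P(\Sigma)=h_P(\Sigma)$. It follows that $\E\,w(\Sigma)=a_\delta(\Sigma)$.

\medskip\noindent\textit{Validity.} Fix the generators and signals, and let $T_g$ indicate a correct match for spectrum $g$. Then $\E(T_g)=h_{P_g}(\Sigma_g)\geq a_\delta(\Sigma_g)$. The variables $\hat a_g-T_g$ are independent, have nonpositive means, and have variances at most $(V^{1/2}+1)^2\leq4V$. Chebyshev's inequality gives $\Pr(L>T)\leq\epsilon$. \qed

\medskip
The weights in Remark~\ref{remark:unknown} satisfy \eqref{equation:wbound}. They also satisfy $\E\,w(\Sigma)\leq\min_{P\in\C(\Sigma)}\E\,\pi_P(\Sigma)$, with equality when $|\C(\Sigma)|=1$. This proves that remark.

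\section{Proofs of Theorem~\ref{theorem:main}(i), (ii) and Corollary~\ref{corollary:FDP}}
An \emph{assignment} $\kappa$ specifies a distribution $\kappa(\cdot\mid\sigma)$ on $\C(\sigma)$ for each feasible $\sigma$. When $\Sigma\sim\nu$ and the generator is drawn from $\kappa(\cdot\mid\Sigma)$, let $\varphi_\kappa(S)$ be the largest posterior probability of a member of $\Targ$ given the spectrum $S$.

\begin{lemma}
\label{lemma:saddle}
The maximum in \eqref{equation:Psi} is attained, and $\Psi_\nu(1)=\min_\kappa\E\,\varphi_\kappa(S)$. For each $r$ there is an assignment with the following property. If the pairs $(\Sigma_g,P_g)$ are drawn independently from $\nu$ and this assignment, then for every procedure and $\eta\in(0,1)$,
\[
\Pr\left[T\leq\max(R/r,q)\Psi_\nu(r)+\{2q\log(1/\eta)\}^{1/2}\right]\geq1-2\eta .
\]
\end{lemma}
\begin{proof}
The probability of a correct match is
\[
f(\delta,\kappa)=\sum_\sigma\nu(\sigma)\sum_P\kappa(P\mid\sigma)h_P(\sigma),
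\]
and $\min_\kappa f(\delta,\kappa)=\E_\nu a_\delta(\Sigma)$. There are countably many spectra. In the product topology, the assignments and the engines with match probability $r$ form compact convex sets. The function $f$ is affine in each argument, and is continuous by dominated convergence. The minimax theorem \cite{Sion} gives $\Psi_\nu(r)=\min_\kappa\max_\delta f(\delta,\kappa)$, with all extrema attained. For $r=1$, the inner maximum is $\E\,\varphi_\kappa(S)$.

Take a minimizing $\kappa$, write $\varphi=\varphi_\kappa$, and let $t\in[0,1]$ be a $(1-r)$-quantile of $\varphi(S)$. The best engine against $\kappa$ reports the most probable member of $\Targ$ on the fraction $r$ of spectra with the largest $\varphi$. Hence
\[
\Psi_\nu(r)=tr+\E\{\varphi(S)-t\}_+ .
\]
Given the spectra and the procedure's randomness, the reported matches are correct independently, with probabilities at most $\varphi(S_g)$. These probabilities sum to at most $tR+\sum_g\{\varphi(S_g)-t\}_+$. Apply Hoeffding's inequality conditionally to $T$, and then to the last sum. With probability at least $1-2\eta$,
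\[
T\leq tR+q\,\E\{\varphi(S)-t\}_++2\{q\log(1/\eta)/2\}^{1/2}.
\]
The first two terms sum to at most $\max(R/r,q)\Psi_\nu(r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:main}(i) and (ii)]
For (i), combine Lemma~\ref{lemma:saddle} at $\eta=\epsilon$ with $\Pr(T\geq L)\geq1-\epsilon$. The law of $(R,L)$ does not depend on the assignment.

For (ii), use the procedure of Theorem~\ref{theorem:estimator} with an engine that attains \eqref{equation:Psi}. Under $\nu$, the $\hat a_g$ are independent with mean $\Psi_\nu(r)$ and variance at most $V$. By Chebyshev's inequality, $L\geq q\Psi_\nu(r)-3(qV/\epsilon)^{1/2}$ with probability at least $1-\epsilon$. Any $C_0\geq16(1+\Lambda)$ therefore suffices.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corollary:FDP}]
For (i), run the procedure above and release its matches only if $L\geq(1-\alpha)R$. Then $\mathrm{FDP}>\alpha$ implies $T<L$, so the FDP is controlled. With probability at least $1-2\epsilon$ under $\nu$, the event in Theorem~\ref{theorem:main}(ii) holds and $|R-qr|\leq(q/\epsilon)^{1/2}$. In that case
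\[
L\geq(1-\alpha)qr+(q/\epsilon)^{1/2}\geq(1-\alpha)R,
\]
and the matches are released.

For (ii), FDP control means that $L=(1-\alpha)R$ is $\epsilon$-valid. If $R\geq qr$, then
\[
L-R\Psi_\nu(r)/r\geq q\{(1-\alpha)r-\Psi_\nu(r)\}>\{2q\log(1/\epsilon)\}^{1/2}.
\]
By Theorem~\ref{theorem:main}(i), this has probability at most $3\epsilon$.
\end{proof}

\section{Proof of Theorem~\ref{theorem:main}(iii)}
We first build one search problem in which a perturbation of the signal law changes the accuracy at least twice as much as it changes the law of the spectra. Taking $m$ copies raises this ratio to $2^m$, at the cost of $e^{O(m\log m)}$ candidates.

\subsection{A two-point lemma and a block model}
\label{subsection:block}
\begin{lemma}
\label{lemma:twopoint}
Suppose the laws of $(S_1,\ldots,S_q)$ under $\nu$ and $\nu'$ are within $0.06$ in total variation. Then every $\epsilon$-valid procedure with $\epsilon\leq1/4$ satisfies $\Pr_\nu\{L\leq q\Psi_{\nu'}(1)+4q^{1/2}\}\geq2/3$.
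\end{lemma}
\begin{proof}
Apply Lemma~\ref{lemma:saddle} to $\nu'$ with $r=1$ and $\eta=e^{-8}$. By validity, the event has probability at least $3/4-2e^{-8}$ under $\nu'$. Subtracting $0.06$ leaves more than $2/3$.
\end{proof}

In the \emph{block model}, $\X$ consists of $B$ disjoint blocks of $J$ points, and each point has noise intensity $\mu/J$. Let $p_n=e^{-\mu}\mu^n/n!$. Let $\nu_s$ be the law of a signal that consists of $s$ independent uniform points in a uniformly chosen block, and let $F_s$ be the resulting law of the spectrum. Thus $F_0$ is pure noise. Let $Q_n$ be the law of a spectrum with exactly $n$ independent uniform points in a uniformly chosen block and pure noise in the other blocks. Then
\begin{equation}
\label{equation:block}
F_s=\sum_{l\geq0}p_lQ_{s+l},\qquad \chi^2(Q_n\,\|\,F_0)\leq\frac{1}{Bp_n}.
\end{equation}
The inequality holds because $Q_n/F_0=Y_n/(Bp_n)$, where $Y_n$ counts the blocks with exactly $n$ peaks and is $\mathrm{Bin}(B,p_n)$ under $F_0$.

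\subsection{One copy}
Fix $\mu=1/400$, $j=10^8$ and $B=\lceil\mu/p_j\rceil$, and let $J\geq j^2/\mu$. Let $\Targ=\U$ contain one candidate for each set of $j$ points in a single block, with that set as its windows. Define
\[
\bar\nu=\tfrac13(\nu_0+\nu_{j-1}+\nu_j),\qquad \Delta=\nu_j-\mu^{-1}\nu_{j-1}+(\mu^{-1}-1)\nu_0 .
\]
Then $\Delta$ has total mass zero and $|\Delta|\leq1200\,\bar\nu$. Let $\bar F$ and $H$ be the same combinations of $F_0$, $F_{j-1}$ and $F_j$. Write $\|H\|^2=\sum_SH(S)^2/\bar F(S)$, and write $\Delta(a)$ for the integral of a function $a$ against $\Delta$.

\begin{lemma}
\label{lemma:copy}
We have $\|H\|\leq1/4$. If $\delta^*$ attains $\Psi_{\bar\nu}(1)$, then $\Delta(a_{\delta^*})\geq1/2$.
\end{lemma}
\begin{proof}
By \eqref{equation:block} and the identity $p_{l+1}/\mu=p_l/(l+1)$,
\[
F_j-\mu^{-1}F_{j-1}=H_1-\mu^{-1}p_0Q_{j-1},\qquad H_1=\sum_{l\geq1}\frac{l}{l+1}\,p_lQ_{j+l}.
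\]
Here $0\leq H_1\leq F_j$, and $H_1$ has mass $v\leq1-p_0\leq\mu$. Since $H$ has mass zero,
\[
H=H_1-vF_0-\mu^{-1}p_0(Q_{j-1}-F_0).
\]
We have $\bar F\geq F_j/3$, $\bar F\geq F_0/3$ and $Bp_{j-1}=Bp_j\,j/\mu\geq j$. The triangle inequality and \eqref{equation:block} give
\[
\|H\|\leq\sqrt3\,(\mu^{1/2}+\mu+\mu^{-1}j^{-1/2})=\sqrt3\times0.0925<1/4 .
\]

For the second claim, consider the following engine. If exactly one block has at least $j$ peaks, and these are exactly $j$ distinct points, it reports that set. Otherwise it reports a fixed candidate. A signal from $\nu_j$ has distinct points with probability at least $1-j^2/J\geq1-\mu$, and then has only one compatible candidate. Its own block contains noise with probability at most $\mu$. Some other block has at least $j$ peaks with probability at most $(B-1)\sum_{n\geq j}p_n\leq2(B-1)p_j\leq2\mu$. This engine therefore has $\nu_j(a_\delta)\geq1-4\mu$.

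A signal from $\nu_0$ or $\nu_{j-1}$ has at least $J-j+1\geq\mu^{-2}$ compatible candidates. Its guaranteed accuracy is thus at most $\mu^2$ for every engine. The optimality of $\delta^*$ now gives $\nu_j(a_{\delta^*})\geq1-4\mu-2\mu^2$. Hence $\Delta(a_{\delta^*})\geq1-5\mu-2\mu^2\geq1/2$.
\end{proof}

\subsection{Many copies}
Take the disjoint union of $m\geq2$ copies of this peak space, with
\[
J=\lceil\max(j^2/\mu,\ mj\mu/\Lambda)\rceil .
\]
A candidate is a choice of one candidate in each copy, and its window set is the union of theirs. Again let $\Targ=\U$. Every window set has noise mass $mj\mu/J\leq\Lambda$. Since $j$ and $B$ are absolute constants,
\[
\log|\U|\leq m(\log B+j\log J)\leq C_1m\log m
\]
for some $C_1\geq17$ that depends only on $\Lambda$. Set
\[
m=\lfloor\min\{\ell(K),\log q\}/C_1\rfloor,\qquad C_0=\max\{10C_1,16(1+\Lambda)\}.
\]
The hypothesis of (iii) gives $m\geq10$. Also $\log|\U|\leq\ell(K)\log\ell(K)\leq\log K$, and $4800^m\leq q^{1/2}$ because $2\log4800<17$.

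Define
\[
\nu'=\bar\nu^{\otimes m},\qquad \nu=\nu'+t\Delta^{\otimes m},\qquad t=4^m/(10q^{1/2}).
\]
Since $t\,1200^m\leq1$ and $\Delta$ has mass zero, $\nu$ is a probability law on feasible signals. Noise is independent across copies. By Lemma~\ref{lemma:copy}, the $\chi^2$ divergence between the laws of one spectrum under $\nu$ and $\nu'$ is $t^2\|H\|^{2m}\leq1/(100q)$. For $q$ spectra, the total variation distance is at most $\frac12(e^{0.01}-1)^{1/2}<0.06$.

Let $\psi=\Psi_{\bar\nu}(1)$ for one copy, and let $\kappa^*$ attain the minimum in Lemma~\ref{lemma:saddle}. Under $\nu'$ and the product of $m$ copies of $\kappa^*$, the posterior factorizes, so $\Psi_{\nu'}(1)\leq\psi^m$. In the other direction, the engine that applies $\delta^*$ independently in each copy has guaranteed accuracy $\prod_{k=1}^ma_{\delta^*}(\sigma_k)$. By Lemma~\ref{lemma:copy},
\[
\Psi_\nu(1)\geq\psi^m+t\,2^{-m}=\psi^m+2^m/(10q^{1/2}).
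\]
Lemma~\ref{lemma:twopoint} shows that, with probability at least $2/3$ under $\nu$,
\[
q\Psi_\nu(1)-L\geq(2^m/10-4)\,q^{1/2}\geq2^{(m+1)/2}q^{1/2}.
\]
This proves (iii) with $c_0=(\log2)/(2C_1)$. \qed

\section{Proof of Theorem~\ref{theorem:large}}
\subsection{Damped weights}
The next lemma gives explicit weights with the bias-variance tradeoff found in \cite{PSW}, together with a geometric decay that we need. We use four classical facts about the Laguerre polynomials $\Lag_n$ \cite{DLMF}. For $x\geq0$ and $y\in[0,1]$,
\begin{gather*}
\Lag_0=1,\qquad|\Lag_n(x)|\leq e^{x/2},\qquad\int_0^\infty e^{-x}\Lag_n(x)\,\mathrm dx=I(n=0),\\
\sum_{k=0}^n\binom nk y^k(1-y)^{n-k}\Lag_k(x)=\Lag_n(yx).
\end{gather*}

\begin{lemma}
\label{lemma:Laguerre}
Let $\gamma\in(0,1]$, $\eta\in(0,1)$, $\rho=\gamma/(1+\gamma)$ and $\beta=\gamma(1-\eta)$. Define
\[
u(k)=(1-\eta)^k\int_0^{\beta\log q}e^{-x}\Lag_k\{(1+1/\beta)x\}\,\mathrm dx,\qquad\bar u(n)=\E\,u\{\mathrm{Bin}(n,\rho)\}.
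\]
Then $|u(k)|\leq(1-\eta)^kq^{(1-\beta)/2}\log q$ and $|\bar u(n)-I(n=0)|\leq2(1-\rho\eta)^nq^{-\beta/2}$.
\end{lemma}
\begin{proof}
The integrand is at most $e^{x(1/\beta-1)/2}$ in absolute value, which gives the first bound. For the second, apply the binomial identity with $y=\rho(1-\eta)/(1-\rho\eta)=(1+1/\beta)^{-1}$. This gives
\[
\bar u(n)=(1-\rho\eta)^n\int_0^{\beta\log q}e^{-x}\Lag_n(x)\,\mathrm dx .
\]
The omitted tail of the integral is at most $\int_{\beta\log q}^\infty e^{-x/2}\,\mathrm dx=2q^{-\beta/2}$ in absolute value.
\end{proof}

\subsection{Proof of part (i)}
Set $m=\lceil2\log q/\log\log q\rceil$ and $\eta=1/\log\log q$. Take $q$ large enough that $\eta<1$ and $\Pr\{\mathrm{Poi}(2\Lambda)>m\}\leq1/q$. For smaller $q$, use $L=0$. In this proof, $h_P$ and $a_\delta$ are computed with intensity $(1+\gamma)\lambda$, and $\delta$ attains $\Psi^{(\gamma)}_\nu(r)$.

Fix a signal $\Sigma$ and add decoy peaks with intensity $\gamma\lambda$ to its spectrum. Set $z_i=-1/\gamma$ on $D$ and $z_i=1$ elsewhere. Apply $\delta$ to the pooled list, and include its output in $\G$. Given $\G$, each peak outside $\Sigma$ is independently a decoy with probability $\rho$, so \eqref{equation:z} still holds.

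If the engine abstains, set $w=0$ and $\hat a=0$. If it reports $\hat P$, use the anchor $E=E_{\hat P}$. For $\sigma\subseteq E$, let
\[
w(\sigma)=\frac{a_\delta(\sigma)}{|\C(\sigma)|\,h_{\hat P}(\sigma)}\,I\{|E_Q\setminus\sigma|\leq m\text{ for all }Q\in\C(\sigma)\},
\]
with $0/0=0$, and define
\[
\hat a=\sum_{\sigma\subseteq E}w(\sigma)M_\sigma(z)\,u(|D\cap\sigma|).
\]
Put $w(\sigma)=0$ for $\sigma\not\subseteq E$. Note that $w(\sigma)\leq1/|\C(\sigma)|$.

Without its indicator, $w(\Sigma)$ would have mean $a_\delta(\Sigma)$, because $\Pr(\hat P=P)=h_P(\Sigma)$. By a union bound, the indicator vanishes with probability at most $|\C(\Sigma)|/q$. Hence
\begin{equation}
\label{equation:trunc}
|\E\,w(\Sigma)-a_\delta(\Sigma)|\leq1/q .
\end{equation}

If $w(\sigma)\neq0$, then $|E\setminus\sigma|\leq m$. Moreover, for any vector with entries bounded by $1/\gamma$ in absolute value, the sum in \eqref{equation:M} is at most $|\C(\sigma)|(1+1/\gamma)^m=|\C(\sigma)|\rho^{-m}$ in absolute value. Therefore
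\[
|w(\sigma)M_\sigma(z)|\leq\rho^{-2m}I(E\setminus\sigma\subseteq D),\qquad
|w(\sigma)M_\sigma(\mathbf 1_\Sigma)|\leq\rho^{-m}I(E\setminus\sigma\subseteq E\setminus\Sigma).
\]
We also use the bound $\sum_{b\leq m}\binom nb(1-y)^{n-b}\leq y^{-m}$ for $y\in(0,1)$, which follows from the binomial theorem. Let $Z=(\rho^2\eta)^{-m}$ and $d=|D\cap E|$. Summing over $E\setminus\sigma$ and using Lemma~\ref{lemma:Laguerre}, we obtain
\[
|\hat a|\leq\rho^{-2m}\sum_{b\leq\min(m,d)}\binom db|u(d-b)|\leq Zq^{(1-\beta)/2}\log q=:A_q .
\]

The polynomial $M_\sigma$ involves only labels outside $\sigma$, so
\[
\E(\hat a\mid\G)=\sum_{\sigma\subseteq E}w(\sigma)M_\sigma(\mathbf 1_\Sigma)\,\bar u(|\sigma\setminus\Sigma|).
\]
By Lemma~\ref{lemma:identity}, replacing $\bar u(|\sigma\setminus\Sigma|)$ by $I(\sigma\subseteq\Sigma)$ turns this sum into $w(\Sigma)$. With $n=|E\setminus\Sigma|$, Lemma~\ref{lemma:Laguerre} gives
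\[
|\E(\hat a\mid\G)-w(\Sigma)|\leq2\rho^{-m}q^{-\beta/2}\sum_{b\leq m}\binom nb(1-\rho\eta)^{n-b}\leq2Zq^{-\beta/2}.
\]
Together with \eqref{equation:trunc}, this shows that $|\E(\hat a)-a_\delta(\Sigma)|\leq b_q:=2Zq^{-\beta/2}+1/q$.

Report the matches made from the pooled lists, and set
\[
L=\sum_g\hat a_g-qb_q-(A_q+1)(q/\epsilon)^{1/2}.
\]
Spectrum $g$ is matched correctly with probability at least $a_\delta(\Sigma_g)$, and $|\hat a_g-T_g|\leq A_q+1$. Chebyshev's inequality shows that the procedure is $\epsilon$-valid. It also shows that, with probability at least $1-\epsilon$ under $\nu$,
\[
L\geq q\Psi^{(\gamma)}_\nu(r)-2qb_q-(2A_q+1)(q/\epsilon)^{1/2}.
\]
Finally, $Z=q^{o(1)}$ and $\beta\to\gamma$, so the subtracted terms sum to $q^{1-\gamma/2+o(1)}$. \qed

\subsection{Proof of part (ii)}
Use the block model of Section~\ref{subsection:block} with $\mu=\Lambda$, $J=j^3$ and $B=\lceil1/(j^{1/2}p_j)\rceil$. We keep $q$ fixed and let $j\to\infty$. Let $\Targ$ contain one candidate for each block, with the whole block as its windows. Let $\U\setminus\Targ$ contain one candidate for each set of $j-1$ points in a single block. Define the probability laws
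\[
\nu'=\frac1{\cosh\Lambda}\sum_{l\text{ even}}\frac{\Lambda^l}{l!}\,\nu_{j-1+l},\qquad
\nu=\frac1{\cosh\Lambda}\Big(e^{-\Lambda}\nu_0+\sum_{l\text{ odd}}\frac{\Lambda^l}{l!}\,\nu_{j-1+l}\Big).
\]
By \eqref{equation:block} and the binomial theorem, $\sum_{l\geq0}\{(-\Lambda)^l/l!\}F_{j-1+l}=e^{-\Lambda}Q_{j-1}$. The two laws of a spectrum thus differ by $e^{-\Lambda}(Q_{j-1}-F_0)/\cosh\Lambda$. Since $Bp_{j-1}\geq j^{1/2}/\Lambda$, this difference tends to zero in total variation. Lemma~\ref{lemma:twopoint} therefore applies for large $j$.

A signal with $j-1$ peaks is compatible with a candidate outside $\Targ$, so its guaranteed accuracy is zero. Hence $\Psi_{\nu'}(1)\leq1-1/\cosh\Lambda$.

Under $\nu$, the signal has at least $j$ peaks with probability $\tanh\Lambda$. Given this, it has at least $j$ distinct points with probability at least $1-1/j$, and then only its own block is compatible with it. An engine that reports a block with the most peaks is then correct unless another block has at least $j$ peaks. For large $j$, that event has probability at most $2(B-1)p_j\leq2j^{-1/2}$. Hence $\Psi_\nu(1)\geq\tanh\Lambda-o(1)$, and
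\[
\Psi_\nu(1)-\Psi_{\nu'}(1)\geq\frac{1-e^{-\Lambda}}{\cosh\Lambda}-o(1)\geq c_1
\]
for large $j$. Lemma~\ref{lemma:twopoint} completes the proof. \qed

\end{document}
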